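# Successive Standardization of Rectangular Arrays at Rates Free of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efron's algorithm alternately standardizes the rows and columns of an $I\times J$ array. The main theorem of Olshen and Rajaratnam says that it converges for almost every array, but does not bound the number of steps. We prove exponential bounds that hold from the first iteration and uniformly in the size of the array. For all $I\ge J\ge3$, outside a set of Gaussian probability $C_\eta e^{-c_\eta I}$, the error after $m$ standardizations is at most $(\sqrt{3/(J+1)}+\eta)^m$. For fixed $J$, both the ratio and the exponential order of the exceptional probability are sharp. Far from standardization we use a new monotonicity: every iteration increases volume, on logarithmic average over the rows. This gives exponential convergence for every population of rows with finite entropy, and for tall finite arrays outside a superexponentially small set. For square arrays we replace the unspecified null set by an explicit hypersurface.

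*Key words:* rectangular arrays, standardization, exponential convergence, entropy.

*AMS subject classifications:* 62H05, 60B20, 65F35.

## 1. Introduction

This paper continues the study of successive standardization begun by Olshen and Rajaratnam [1, 2, 3]. An array is given, perhaps with a row for each gene and a column for each subject. One gives every row mean 0 and standard deviation 1, does the same to every column, and repeats. The procedure is due to Bradley Efron.

Theorem 4.1 of [2] states that, with at least three rows and three columns, the iterates converge outside a Lebesgue null set. That paper also argues informally, and shows by simulation, that convergence is eventually exponential. It identifies neither the ratio, nor the time at which that regime begins, nor the null set. We address these three points, and do not use its theorem.

Theorem 1 concerns the Gaussian model of [1, 2], in every shape. With overwhelming probability the error is bounded, from the start, by a geometric sequence whose ratio per full iteration is essentially $3/(\min(I,J)+1)$. Theorems 2 and 3 are global: the columns may have very different means and scales, and may be strongly correlated. Theorem 4 says that a square array converges whenever a single determinant is nonzero. The exceptional sets in Theorems 1 and 3 have positive measure. Section 3 shows that this is unavoidable for bounds that are uniform in the array.

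Several related iterations have been studied. Ten Berge and Kiers [4] proved convergence when rows are only centered and columns only rescaled, and found exceptional limits of rank one. Lewis and Malick [5] proved local linear convergence of alternating projections on transversal manifolds, at a rate given by an angle. For scaling without centering, linear convergence on random inputs was proved by Kwok, Lau and Ramachandran [6], Franks and Moitra [7], and Lau and Ramachandran [8]. Our Section 4.1 follows the plan of [6], in which uniform control of the errors preserves a spectral gap.

Global analyses of scaling use convexity on a group orbit, and centering destroys that structure. Our substitute is the volume inequality (4.6). Potentials that increase by the arithmetic–geometric mean inequality go back to Linial, Samorodnitsky and Wigderson [9] and Gurvits [10]. A determinant is used in this way for normalization layers by Joudaki, Daneshmand and Bach [11].

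## 2. Preliminaries

Write $\mathcal R$ and $\mathcal C$ for row and column standardization, with divisors $J$ and $I$ in the variances. We allow either operation to come first. After transposing if necessary, we may therefore assume $I\ge J\ge3$. The array after $m$ operations is $X^{(m)}$, and an iteration consists of two operations.

All inner products and norms $\|\cdot\|$ are averaged. Thus $\langle v,w\rangle=\operatorname{ave}_j v_jw_j$ and $\|X\|^2=\operatorname{ave}_{ij}X_{ij}^2$. The mean of $v$ is $\bar v$, and products and quotients of vectors are entrywise. The letters $C,c$ denote positive absolute constants. By Cauchy–Schwarz, $\mathcal RX$ is a row standardized array nearest to $X$, and likewise for columns.

Let $H$ be the centering projection of $\mathbb R^J$ onto $V=\{v:\bar v=0\}$, and put $d=\dim V=J-1$. A standardized row is a point of the unit sphere $\mathbb S$ of $V$. Let $\lambda$ be the uniform probability on $\mathbb S$. We call $X$ *Gaussian* if its entries are independent $N(0,1)$; then $\mathcal RX$ has law $\lambda^I$. The even moments of $x_j$ under $\lambda$ are at most those of $N(0,1)$, so
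$$\int e^{x_j^2/4}\,d\lambda\le\sqrt2. \tag{2.1}$$

**One iteration.** Let $x$ have law $\mu$ on $\mathbb S$. For a row standardized array, $\mu$ is the empirical law of its rows. Let $b_j$ and $s_j$ be the mean and standard deviation of $x_j$, and suppose all $s_j>0$. Then $b\in V$ and $t:=\overline{s^2}=1-\|b\|^2>0$.

Put $L=H\operatorname{diag}(1/s)H$, acting on $V$. Column standardization sends $x$ to $y=(x-b)/s$. Row standardization then sends $y$ to
$$x'=\phi_{b,s}(x)=L(x-b)/\sigma,\qquad \sigma=\|Hy\|=\|L(x-b)\|>0 .$$
Write $\mu'$ for the law of $x'$. We have $\mathbb E\sigma^2\le\mathbb E\|y\|^2=1$. Direct multiplication shows that, on $V$,
$$L^{-1}=\operatorname{diag}(s)-\frac{ss^{\mathsf T}}{\sum_js_j}\preceq H\operatorname{diag}(s)H. \tag{2.2}$$

Set $f(\mu)=1-\bar s$. It vanishes exactly when the columns are standardized. Since $\mathbb E\langle x,y\rangle=\bar s$,
$$\mathbb E\|x'-y\|^2\le \mathbb E\|y-x\|^2=2f(\mu). \tag{2.3}$$
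Let $P_x$ be the projection orthogonal to $\mathbf 1$ and $x$, so that $\|P_xy\|^2=\sigma^2-\langle x,y\rangle^2$. Cauchy–Schwarz in each column gives $1-f(\mu')\ge\mathbb E\langle x',y\rangle=\mathbb E\sigma$. Hence
$$f(\mu)-f(\mu')\ge\mathbb E\big(\sigma-\langle x,y\rangle\big)\ge\mathbb E\frac{\|P_xy\|^2}{2\sigma}. \tag{2.4}$$

**The order of the operations.** Let $X$ be Gaussian and let $\delta>0$ be small. Call the row $X_i$ *flat* if $\|HX_i\|\le\delta^2(1+|\bar X_i|)$. The variables $HX_i$ and $\bar X_i$ are independent. Also $\mathbb P(\|HX_i\|\le r)\le(Cr)^{J-1}$ and $\mathbb E(1+|\bar X_i|)^{J-1}\le2e^{J/2}$. So the rows are flat independently, each with probability at most $(C\delta^2)^{J-1}\le\delta^J$.

Let $A_\delta$ be the event that all column means and standard deviations of $X$ are within $\delta^3$ of 0 and 1. Put $x=\mathcal RX$ and $\hat x=\mathcal R\mathcal CX$; both are almost surely defined. On $A_\delta$, in a row that is not flat,
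$$|(\mathcal CX)_{ij}-X_{ij}|\le2\delta^3(1+|X_{ij}|)\le2\delta\|HX_i\|(1+|x_{ij}|).$$
Standardizing this row gives
$$|\hat x_{ij}-x_{ij}|\le C\delta(1+|x_{ij}|). \tag{2.5}$$

**Standard tools.** We use Schur's test. If a kernel's entries have norms with row averages at most $A$ and column averages at most $B$, then its averaging operator has norm at most $\sqrt{AB}$. We also use the following facts from [12].

- The inequalities of Hoeffding, Bernstein and Chernoff.
- A centered 1-Lipschitz function on $(\mathbb S,\lambda)$ is sub-Gaussian with variance proxy $C/J$.
- The unit sphere of $\mathbb R^n$ has a $1/4$-net of size at most $9^n$. An operator norm is at most twice the maximum of its bilinear form on two such nets.

## 3. Background and Motivation

We first ask what a uniform theorem can say. Fix $v\in\mathbb S$ with no zero coordinate. Let $u\in\{\pm1\}^I$ have $\lfloor I/3\rfloor$ negative entries, so that $1/3\le\bar u\le3/5$. The array $uv^{\mathsf T}$ is row standardized. One iteration sends it to $uw^{\mathsf T}$, where $w$ is the standardization of $\operatorname{sgn}v$, and further iterations fix $uw^{\mathsf T}$. In both arrays the vector of column means has norm $\bar u\ge1/3$.

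All standard deviations along this orbit are bounded below in terms of $v$. So each operation is Lipschitz near the orbit in the maximum norm, uniformly in $I$. A Gaussian array is entrywise within a fixed distance of $uv^{\mathsf T}$ with probability at least exponentially small in $I$. We conclude:

> **(3.1)** For each $J$ and $m$ there is $c_{J,m}>0$ with the following property. With Gaussian probability at least $c_{J,m}^{\,I}$, the row standardized arrays among the first $m$ iterates are at distance at least $1/4$ from every doubly standardized array.

Next we find the ratio to expect. The *column defect* of an array $W$ is $p=(p_j)$, where
$$p_j=(b_j,q_j)=\big(\operatorname{ave}_iW_{ij},\ \tfrac12(\operatorname{ave}_iW_{ij}^2-1)\big).$$
Row defects are defined likewise. Write $\|p\|^2=\operatorname{ave}_j|p_j|^2$ and $|p|_\infty=\max_j|p_j|$. If $|p|_\infty$ is small, then $s_j^2=1+2q_j-b_j^2$ gives
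$$(\mathcal CW)_{ij}=W_{ij}-b_j-q_jW_{ij}+O\big(|p_j|^2(1+|W_{ij}|)\big). \tag{3.2}$$
Define
$$k(a)=\begin{pmatrix}0&a\\a&a^2-1\end{pmatrix},\qquad (K_Wp)_i=\operatorname{ave}_jk(W_{ij})p_j .$$
If $W$ is row standardized, then $\sum_jp_j=0$. By (3.2), the $i$th row defect of $\mathcal CW$ is therefore
$$-(K_Wp)_i+O\big(\operatorname{ave}_j|p_j|^2(1+W_{ij}^2)\big). \tag{3.3}$$
With rows and columns exchanged, the same formula holds with the adjoint $K_W^*$.

Let $x$ have law $\lambda^I$. The operator $K_x$ kills constant $p$. For $b,q\in V$,
$$(K_xp)_i=\big(\langle q,x_i\rangle,\ \langle b,x_i\rangle+\langle x_i,Qx_i\rangle\big),\qquad Q=H\operatorname{diag}(q)H .$$
Here $\operatorname{tr}Q=0$ and $\operatorname{tr}Q^2=(J-2)\|q\|^2$. On the sphere, odd moments vanish, $\mathbb E\langle q,x_i\rangle^2=\|q\|^2/d$, and $\mathbb E\langle x_i,Qx_i\rangle^2=2\operatorname{tr}Q^2/(d(d+2))$. Since
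$$\frac1{J-1}+\frac{2(J-2)}{(J-1)(J+1)}=\frac3{J+1},$$
the operator $\Lambda=\mathbb EK_x^*K_x$ is
$$\Lambda(b,q)=\Big(\frac{Hb}{J-1},\ \frac{3Hq}{J+1}\Big),\qquad\|\Lambda\|=\frac3{J+1}. \tag{3.4}$$

## 4. Convergence and Rates

### 4.1 Gaussian arrays of every shape

We begin with a deterministic statement.

**Lemma 1.** *There is an absolute $\tau_0>0$ with the following property. Let $0<\eta<1/20$ and $R\ge1$, and let $\delta$ be sufficiently small in terms of $\eta$ and $R$. Suppose that $x$ is row standardized, with column defect $p^{(0)}$, and that*
$$|p^{(0)}|_\infty\le\delta,\qquad \max_j\operatorname{ave}_ix_{ij}^21\{|x_{ij}|>R\}\le\tau_0,\qquad\|K_x\|\le\tfrac9{10}.$$
*Then $W^{(0)}=x$, $W^{(1)}=\mathcal Cx$, $W^{(2)}=\mathcal R\mathcal Cx,\dots$ are defined and converge to a doubly standardized $Z$. Let $p^{(l)}$ be the column defect of $W^{(l)}$ for even $l$ and its row defect for odd $l$. Then*
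$$\|p^{(l+1)}+K_xp^{(l)}\|\le\eta\|p^{(l)}\|,\qquad \tfrac12\|p^{(l)}\|\le\|W^{(l)}-Z\|\le C\|p^{(l)}\|, \tag{4.1}$$
*with $K_x^*$ in place of $K_x$ for odd $l$.*

*Proof.* Let $\alpha$ be a small absolute multiple of $\eta$. Suppose inductively that $\sum_{l\le n}|p^{(l)}|_\infty\le\alpha$. Then $W^{(n+1)}$ is defined. By (3.2), $|W^{(l)}_{ij}-x_{ij}|\le C\alpha(1+|x_{ij}|)$ for $l\le n+1$. For even $l\le n$, (3.3) now gives
$$|p_i^{(l+1)}+(K_xp^{(l)})_i|\le C\alpha\operatorname{ave}_j(1+x_{ij}^2)|p_j^{(l)}|. \tag{4.2}$$
The transposed inequality holds for odd $l$.

The kernel $1+x_{ij}^2$ has row and column averages at most 3. Schur's test gives the first inequality of (4.1) for $l\le n$. In particular $\|p^{(l+1)}\|\le0.95\|p^{(l)}\|$.

For even $l$, (4.2) also gives $|p^{(l+1)}|_\infty\le C|p^{(l)}|_\infty$. In the transposed inequality, split the average according to whether $|x_{ij}|>R$. This gives
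$$|p^{(l+2)}|_\infty\le CR^2\|p^{(l+1)}\|+C\tau_0|p^{(l+1)}|_\infty\le CR^2\delta\,0.95^l+\tfrac12|p^{(l)}|_\infty$$
when $\tau_0$ is small. Summing, $\sum_{l\le n+1}|p^{(l)}|_\infty\le CR^2\delta\le\alpha$, which closes the induction.

A column step has squared length $\operatorname{ave}_j(b_j^2+(s_j-1)^2)$, and similarly for a row step. So $\|W^{(l+1)}-W^{(l)}\|$ lies between $\|p^{(l)}\|/2$ and $2\|p^{(l)}\|$. Convergence and the upper bound on $\|W^{(l)}-Z\|$ follow by summation. The lower bound holds because $W^{(l+1)}$ is a point nearest to $W^{(l)}$ in a set containing $Z$. ∎

We check the hypotheses for $x=\mathcal RX$ with $X$ Gaussian. Given small $\tau>0$, use (2.1) to choose $R=R(\tau)\ge1$ with $\int x_j^21\{|x_j|>R\}\,d\lambda\le\tau/2$. Then fix a small $\delta>0$. Call an event *likely* if it fails with probability at most $C'e^{-c'I}$, where $C',c'$ depend only on $\tau,\delta$. By (2.1), Bernstein's inequality and $J\le I$, it is likely that
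$$|p^{(0)}|_\infty\le\delta,\qquad\max_j\operatorname{ave}_ix_{ij}^21\{|x_{ij}|>R\}\le\tau. \tag{4.3}$$
We claim it is also likely that
$$\|K_x\|\le\sqrt{3/(J+1)}+C\sqrt\tau. \tag{4.4}$$

If $J\le R^2/\tau$, then $K_x^*K_x$ is an average of $I$ independent bounded matrices of bounded size. Hoeffding's inequality and (3.4) give the claim.

If $J>R^2/\tau$, let $\tilde x$ be $x$ with its entries clipped to $[-R,R]$. Schur's test and (4.3) give $\|K_x-K_{\tilde x}\|\le C\sqrt\tau$. Also $\|\mathbb EK_{\tilde x}\|\le\tau$. For unit vectors $p$ and $z$, the quantity $z_i\cdot(K_{\tilde x}p)_i$ is a $CR|z_i|$-Lipschitz function of row $i$. Therefore $\langle z,(K_{\tilde x}-\mathbb EK_{\tilde x})p\rangle$ is sub-Gaussian with variance proxy $CR^2/(IJ)$. Take a union bound over $9^{2I+2J}$ pairs of net points. It is then likely that $\|K_{\tilde x}-\mathbb EK_{\tilde x}\|\le CR/\sqrt J\le C\sqrt\tau$. This proves (4.4).

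Suppose instead that columns come first. The event $A_\delta$ is likely. By Chernoff's inequality, more than $\delta I/J$ rows are flat with probability at most
$$(eJ\delta^{J-1})^{\delta I/J}\le e^{-\delta I}.$$
Squared entries of a standardized row are at most $J$. So it is likely that flat rows contribute at most $\delta$ to every column average of $x_{ij}^2$ or $\hat x_{ij}^2$. Apply (2.5) to the other rows. Then $\hat x$ satisfies (4.3) with $(C\delta,\,2R,\,4\tau+\delta)$ in place of $(\delta,R,\tau)$. Schur's test gives $\|K_{\hat x}-K_x\|\le C\sqrt\delta$.

Given $0<\eta<1/20$, choose $\tau$ and then $\delta$ small, and apply Lemma 1 with $\eta/2$. For either order of operations, it is likely that
$$\|W^{(l)}-Z\|\le C\delta\theta^l\le\theta^{l+2},\qquad\theta=\sqrt{3/(J+1)}+\eta .$$

Finally, we show that the ratio is attained. Fix $J$, begin with rows, and let $I\to\infty$. For any $\beta>0$, (4.1) and the law of large numbers show that, with probability tending to 1,
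$$\|p^{(l+2)}-\Lambda p^{(l)}\|\le\beta\|p^{(l)}\|\quad\text{for all even }l.$$
Let $0<\alpha<1$. Suppose $p^{(l)}=(b,q)$ lies in the cone $\|q\|>\alpha\|b\|$. Then $p^{(l+2)}=(b',q')$ satisfies
$$\|q'\|\ge\Big(\frac3{J+1}-\frac{2\beta}\alpha\Big)\|q\|,\qquad\alpha\|b'\|\le\Big(\frac1{J-1}+2\beta\Big)\|q\|.$$
Since $1/(J-1)<3/(J+1)$, the cone is invariant for small $\beta$.

By the central limit theorem, $\sqrt I\,p^{(0)}$ has a Gaussian limit whose $q$ component is almost surely nonzero. So the lower limit of the probability that $p^{(0)}$ lies in the cone tends to 1 as $\alpha\to0$. Choose $\alpha$ and then $\beta$ small. The lower bound in (4.1), with $\|p^{(l)}\|\ge\|p^{(l+1)}\|$ for odd $l$, completes the proof of the following theorem.

**THEOREM 1.** *For every $\eta>0$ there are $C_\eta,c_\eta>0$ such that the following holds for all $I\ge J\ge3$ and either order of operations. If $X$ is Gaussian, then with probability at least $1-C_\eta e^{-c_\eta I}$ all iterates are defined, they converge to a doubly standardized array $Z$, and*
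$$\|X^{(m)}-Z\|\le\Big(\sqrt{\tfrac3{J+1}}+\eta\Big)^m\qquad\text{for all }m\ge2 .$$
*If $J$ is fixed and rows come first, then with probability tending to 1 as $I\to\infty$,*
$$\liminf_{m\to\infty}\|X^{(m)}-Z\|^{1/m}\ge\sqrt{3/(J+1)}-\eta .$$

By (3.1), for fixed $J$ and small $\eta$, the exceptional probability cannot decay faster than exponentially in $I$.

### 4.2 Volume, and arrays with infinitely many rows

We now drop the assumption that the array is nearly standardized. The notation is that of Section 2, with $w=x-b$.

Since $\|b\|<1$, the map $\phi=\phi_{b,s}$ is a diffeomorphism of $\mathbb S$. The cone with vertex $b$ over a surface element $dA$ at $x$ has volume $\langle x,w\rangle\,dA/d$. Its image under $L(\cdot-b)$ has volume $\sigma^d\,dA'/d$, where $dA'$ is the image of $dA$ under $\phi$. So the Jacobian of $\phi$ is
$$\operatorname{Jac}\phi(x)=\det L\cdot\langle x,w\rangle/\sigma^{d}. \tag{4.5}$$

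**Lemma 2.** *For every law $\mu$ on $\mathbb S$ with all $s_j>0$,*
$$\int\log\operatorname{Jac}\phi_{b,s}\,d\mu\ge0. \tag{4.6}$$

*Proof.* We have $\langle x,w\rangle=(t+\|w\|^2)/2\ge\sqrt t\,\|w\|$ and $\sigma^2=\langle w,L^2w\rangle\le\|w\|\,\|L^2w\|$. Thus
$$\operatorname{Jac}\phi\ge\frac{\sqrt t\,\det L}{\sigma^{d-2}\|L^2w\|}.$$
Let $\ell_1\le\dots\le\ell_d$ be the eigenvalues of $L^{-2}$. By (2.2) and monotonicity of eigenvalues,
$$\sum_k\ell_k\le\operatorname{tr}(H\operatorname{diag}(s)H)^2\le\operatorname{tr}(H\operatorname{diag}(s^2)H)=dt .$$
The operator $(L^2-1/\ell_1)(L^2-1/\ell_d)$ is negative semidefinite. Also $\mathbb E\sigma^2\le1$ and $\mathbb E\|w\|^2=t$. Hence
$$0<\mathbb E\|L^2w\|^2\le\frac{\ell_1+\ell_d-t}{\ell_1\ell_d}.$$
Jensen's inequality, applied to $\sigma^2$ and to $\|L^2w\|^2$, gives
$$2\,\mathbb E\log\operatorname{Jac}\phi\ge\log t-\log\big[(\ell_1+\ell_d-t)\,\ell_2\cdots\ell_{d-1}\big].$$
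The bracket is a product of $d-1$ positive numbers whose sum is at most $(d-1)t$. So it is at most $t^{d-1}$, and $t^{d-1}\le t$ because $d\ge2$ and $t\le1$. ∎

We next show that the algorithm is slow only when the rows crowd into a set of small volume. For $u,v\in V$ with $\|u\|^2+\|v\|^2=1$, put
$$g_{u,v}(x)=\|P_x(ux+v)\|.$$
For $0<\varepsilon<1$, call $\mu$ *$\varepsilon$-spread* if, for all $j$ and all such $u,v$,
$$s_j\ge\varepsilon,\qquad\mathbb Ex_j^2\le\varepsilon^{-2},\qquad\mathbb Eg_{u,v}\ge\varepsilon .$$

**Lemma 3.** *If $\mu$ is $\varepsilon$-spread, then $f(\mu')\le(1-\varepsilon^6/2)f(\mu)$.*

*Proof.* Put $u=H(1/s)$, $v=-Lb$ and $\omega^2=\|u\|^2+\|v\|^2$. Then $P_xy=P_x(ux+v)$. By (2.4), Cauchy–Schwarz and $\mathbb E\sigma\le1$,
$$f(\mu)-f(\mu')\ge\tfrac12(\mathbb E\|P_xy\|)^2\ge\varepsilon^2\omega^2/2 .$$
Since $s_j\le1/\varepsilon$, we have $\|b\|\le\|v\|/\varepsilon$ and $|s_j-s_k|\le\varepsilon^{-2}|u_j-u_k|$. Therefore
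$$f(\mu)\le1-\bar s^{\,2}=\|b\|^2+\|Hs\|^2\le\varepsilon^{-4}\omega^2 .\qquad∎$$

The next estimate is in the spirit of Carbery and Wright [13]. What matters is that its constant does not depend on $J$.

**Lemma 4.** *If $h=g_{u,v}$, or $h=|x_j-\beta|$ with $\beta$ real, then $\int h^{-1/5}\,d\lambda\le C$.*

*Proof.* We use one fact about a trigonometric polynomial $F$ of degree at most 2. If its largest coefficient has modulus $A$, then $|F|^{-1/5}$ has mean at most $CA^{-1/5}$. Indeed, $|F(\theta)|$ is a constant of size at least $cA$ times at most four factors $|e^{i\theta}-z|/\max(1,|z|)$. Each factor has a bounded moment of order $-4/5$, and Hölder's inequality applies.

Let $T$ be a triple of columns. Write $\Pi$ for centering in $\mathbb R^3$ and $|\cdot|$ for the ordinary Euclidean norm. The restriction of $x$ to $T$ is
$$x_T=a\mathbf 1+\rho e_\theta,$$
where $e_\theta$ is a unit vector orthogonal to $\mathbf 1$. Under $\lambda$, the angle $\theta$ is uniform given $(a,\rho)$, and $\mathbb Ea^2\le1$. If $J=3$ then $\rho^2=3$; otherwise $\rho^2/J$ is Beta$(1,(J-3)/2)$. In both cases $\mathbb P(\rho\le r)\le r^2$.

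For $j\in T$, the first harmonic of $x_j-\beta$ has amplitude $\rho\sqrt{2/3}$. This settles the case $h=|x_j-\beta|$.

For $g=g_{u,v}$, note that $g^2$ is the Gram determinant of $\mathbf 1$, $x$ and $ux+v$. By Cauchy–Binet, $g^2=J^{-3}\sum_TD_T^2$, where
$$D_T=\rho\det(\mathbf 1,e_\theta,au_T+v_T)+\rho^2\det(\mathbf 1,e_\theta,u_Te_\theta).$$
The first term is a first harmonic in $\theta$, with amplitude $\sqrt3\,\rho\,|\Pi(au_T+v_T)|$. The second is a second harmonic, with amplitude $\rho^2|\Pi u_T|/\sqrt2$.

Put $\omega_T^2=|\Pi u_T|^2+|\Pi v_T|^2$. The largest coefficient $A$ of $D_T$ then satisfies
$$\omega_T\le CA\big(\rho^{-1}+(1+|a|)\rho^{-2}\big).$$
The last factor has a bounded moment of order $1/5$, by Cauchy–Schwarz. So $\mathbb E|D_T/\omega_T|^{-1/5}\le C$ whenever $\omega_T>0$.

Finally, $J^{-3}\sum_T\omega_T^2=(J-2)/(3J)\ge1/9$. So $9g^2$ dominates a convex combination of the variables $(D_T/\omega_T)^2$. Convexity of $r\mapsto r^{-1/10}$ finishes the proof. ∎

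Let $D(\mu)=\int\log(d\mu/d\lambda)\,d\mu$ be the relative entropy, and suppose $D(\mu)\le B$. For $\psi$ bounded below, the variational inequality for entropy reads
$$\int\psi\,d\mu\le B+\log\int e^\psi\, d\lambda .$$
Take $\psi=-\frac15\log h$ with $h$ as in Lemma 4. By Jensen's inequality, $\int h\,d\mu\ge ce^{-5B}$. Take next $\psi=x_j^2/4$. By (2.1), $\mathbb Ex_j^2\le4B+2$. Thus $\mu$ is $\varepsilon$-spread with $\varepsilon=ce^{-5B}$.

By change of variables and Lemma 2,
$$D(\mu')=D(\mu)-\int\log\operatorname{Jac}\phi_{b,s}\,d\mu\le D(\mu).$$
So the same $\varepsilon$ serves at every iteration. Lemma 3 makes $f$ decrease geometrically, and we may sum the step lengths (2.3). This proves the next theorem, which has no exceptional set.

**THEOREM 2.** *Let $J\ge3$, and let the random row $x^{[0]}\in\mathbb S$ have a law $\mu$ with $D(\mu)\le B<\infty$. Run Efron's algorithm with population column means and standard deviations. Every iterate $x^{[n]}$ is defined, and the relative entropy of its law is nonincreasing in $n$. There is a random row $z\in\mathbb S$, each of whose coordinates has mean 0 and variance 1, such that*
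$$\big(\mathbb E\|x^{[n]}-z\|^2\big)^{1/2}\le Ne^{-n/N}\quad(n\ge0),\qquad N=Ce^{30B}.$$

### 4.3 Arrays with finitely many rows

An empirical law has infinite relative entropy, and the maps $\phi_{b,s}$ depend on the rows that they move. We handle both difficulties by covering the possible sequences of maps with a finite net.

Let $N$ exceed a large absolute constant, and assume $I\ge N^3J\log^2J$. Put
$$\varepsilon=N^{-1/7},\qquad M=\lceil N\log J\rceil,\qquad\delta=\varepsilon^{M/\varepsilon^2},\qquad\gamma=\frac{\varepsilon^2}{JM}.$$
Then $JM^2\le4\varepsilon^7I$. Consequently
$$\delta^{-JM}\le\varepsilon^{-4\varepsilon^5I},\qquad\text{and also}\quad J,M\le\varepsilon^{-M}. \tag{4.7}$$
For $x\in\mathbb S^I$, write $x^{[n]}=(\mathcal R\mathcal C)^nx$. An array is called spread if the empirical law of its rows is.

*Only $M$ iterations matter.* The functions $g_{u,v}$ are $3\sqrt J$-Lipschitz on $\mathbb S$. Corresponding columns of two arrays $x,\hat x$ differ by at most $\sqrt J\|x-\hat x\|$ in norm. Hence:

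> **(4.8)** If $x\in\mathbb S^I$ is $2\varepsilon$-spread, $\hat x\in\mathbb S^I$, and $\|x-\hat x\|\le\varepsilon/(10\sqrt J)$, then $\hat x$ is $\varepsilon$-spread.

The same holds with $\varepsilon/2$ in place of $\varepsilon$. Call $x$ *good* if $x^{[0]},\dots,x^{[M]}$ are defined and $\varepsilon$-spread, and *bad* otherwise.

Let $x$ be good. Let $n>M$, and suppose that all iterates before the $n$th are $\varepsilon/2$-spread. Lemma 3 and (2.3) give
$$\|x^{[n]}-x^{[M]}\|\le C\varepsilon^{-6}e^{-\varepsilon^6M/256}\le C\varepsilon^{-6}J^{-1/(256\varepsilon)}\le\frac{\varepsilon}{20\sqrt J}.$$
By (4.8) and induction, every iterate is $\varepsilon/2$-spread. So, if the first row standardized iterate of $X$ is good, there is a doubly standardized limit $Z$ with
$$\|X^{(m)}-Z\|\le C\varepsilon^{-6}e^{-\varepsilon^6m/512}\le Ne^{-m/N}\qquad(m\ge2). \tag{4.9}$$

*Few arrays fail to be spread.* Let $\mathcal D\subset\mathbb S^I$ be the set of arrays that are not $2\varepsilon$-spread. Take an $\varepsilon/(2\sqrt J)$-net of the unit pairs $(u,v)$, and an $\varepsilon$-net of the numbers $|\beta|\le\sqrt J$. These give at most $(CJ/\varepsilon)^{2J}$ functions $h$ as in Lemma 4.

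If $x\in\mathcal D$, then either $\operatorname{ave}_ih(x_i)\le3\varepsilon$ for one of these functions, or $\operatorname{ave}_ix_{ij}^2\ge1/(4\varepsilon^2)$ for some $j$. The first event implies $\prod_ih(x_i)\le(3\varepsilon)^I$. By Lemma 4 and Markov's inequality, it has probability at most $(C\varepsilon^{1/5})^I$ for each $h$. The same bound holds for the second event by (2.1). Thus
$$\lambda^I(\mathcal D)\le\delta^{-J}(C\varepsilon^{1/5})^I .$$

*Few arrays are bad.* The pair $(b,s)$ of an $\varepsilon$-spread law lies in
$$\Theta=\{b\in V:\|b\|^2\le1-\varepsilon^2\}\times[\varepsilon,1/\varepsilon]^J .$$
Give $\Theta$ the metric $\|b-b'\|+|s-s'|_\infty$. On $\Theta\times\mathbb S$, the spectrum of $L$ lies in $[\varepsilon,1/\varepsilon]$, and
$$\varepsilon^2/2\le\langle x,x-b\rangle\le\|x-b\|\le2 .$$
So $\phi$ is $\varepsilon^{-C}$-Lipschitz jointly in $(b,s,x)$. By (4.5), $\log\operatorname{Jac}\phi$ is $J\varepsilon^{-C}$-Lipschitz, and its modulus is at most $CJ\log(1/\varepsilon)$.

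Fix a $\delta$-net of $\Theta$ with at most $\delta^{-3J}$ points. Let $\Psi$ range over the compositions of at most $M$ maps $\phi_{b,s}$ with parameters in this net, including the empty composition. There are at most $\delta^{-4JM}$ of these. Each is a fixed diffeomorphism, which we apply row by row. Set
$$\mathcal B=\bigcup_\Psi\Big\{x\in\mathbb S^I:\ \Psi(x)\in\mathcal D,\ \ \sum_i\log\operatorname{Jac}\Psi(x_i)\ge-I\Big\}.$$
Change of variables and (4.7) give
$$\lambda^I(\mathcal B)\le\delta^{-4JM}e^I\lambda^I(\mathcal D)\le\varepsilon^{I/6}.$$

We claim that $x\in\mathcal B$ whenever some bad $\hat x$ satisfies $\|x_i-\hat x_i\|\le C\delta$ for all but at most $\gamma I$ rows.

Let $n\le M$ be the first index at which $\hat x^{[n]}$ is not $\varepsilon$-spread. Round the parameters of the first $n$ iterations of $\hat x$ to the net, and let $\Psi$ be the resulting composition. On the matched rows, the rounded orbit of $x_i$ and the true orbit of $\hat x_i$ stay within $CM\varepsilon^{-CM}\delta\le\sqrt\delta$ of each other. Therefore
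$$\|\Psi(x)-\hat x^{[n]}\|\le\sqrt\delta+2\sqrt\gamma\le\varepsilon/(10\sqrt J).$$
By (4.8), $\Psi(x)\in\mathcal D$.

Along the true orbit of $\hat x$, the total log Jacobian has nonnegative average over the rows, by Lemma 2. The corresponding average for $\Psi$ at $x$ differs from it by at most
$$MJ\varepsilon^{-C}\sqrt\delta+C\gamma MJ\log(1/\varepsilon)\le1 .$$
This proves the claim.

Taking $\hat x=x$ shows that $\mathcal RX$ is bad with Gaussian probability at most $\varepsilon^{I/6}$.

Now let columns come first. The event $A_\delta$ depends only on the sample means and standard deviations of the Gaussian columns, so it is independent of $\mathcal CX$. These statistics have densities at least $c\sqrt I$ within $1/(2\sqrt I)$ of 0 and 1, respectively. Hence $\mathbb P(A_\delta)\ge(c\delta^3)^{2J}\ge\delta^{-7J}$.

More than $\gamma I$ rows are flat with probability at most $2^I\delta^{J\gamma I}=(2\varepsilon)^I$. By (2.5), the claim and (4.7),
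$$\mathbb P(\mathcal R\mathcal CX\text{ is bad})\le\delta^{-7J}\big(\varepsilon^{I/6}+(2\varepsilon)^I\big)\le\varepsilon^{I/7}\le N^{-I/50}.$$
Together with (4.9), this proves the following.

**THEOREM 3.** *There is an absolute constant $N_0$ with the following property. Let $J\ge3$, $N\ge N_0$ and $I\ge N^3J\log^2J$, and take either order of operations. Outside a Borel set of Gaussian probability at most $N^{-I/50}$, all iterates are defined, they converge to a doubly standardized array $Z$, and*
$$\|X^{(m)}-Z\|\le Ne^{-m/N}\qquad\text{for all }m\ge2 .$$

Take the largest permitted $N$. For fixed $J$ and large $I$, the arrays that fail to converge exponentially then have Gaussian probability at most $(J\log^2J/I)^{I/150}$.

### 4.4 Square arrays

Let $I=J$, and let $\Delta(W)$ be the modulus of the determinant of $HWH$ on $V$. Suppose $W$ is row standardized and $\Delta(W)>0$. No column is constant, because a constant $j$th column would put the $j$th column of $H$ in the kernel of $HWH$. So $\mathcal CW$ is defined.

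Since $WH=W$, we have $H(\mathcal CW)H=(HWH)L$. By (2.2), $\operatorname{tr}L^{-1}\le d\bar s$, and so $\det L\ge\bar s^{-d}$. Therefore
$$\|\mathcal CW-W\|^2=2(1-\bar s)\le-2\log\bar s\le\frac2d\log\frac{\Delta(\mathcal CW)}{\Delta(W)} .$$
The same holds for row steps. The squared singular values of $HWH$ sum to at most $J^2$, so $\Delta\le(J^2/d)^{d/2}$. Telescoping gives the bound in Theorem 4 below. In particular, $f_n\to0$, where $f_n$ is the value of $f$ at the $n$th row standardized iterate $x^{[n]}$.

To obtain convergence we use the standard argument of [14]. The function $f$ is real analytic on $\mathbb S^J$ near its compact zero set. Its gradient has norm $G=(\operatorname{ave}_i\|P_{x_i}y_i\|^2)^{1/2}$. The Łojasiewicz inequality provides $a\in(0,1)$ and $c_J>0$ such that $G\ge c_Jf^a$ near that set.

For large $n$, every $\sigma_i$ and every $\langle x_i,y_i\rangle$ is close to 1. Hence $\|x^{[n+1]}-x^{[n]}\|\le2G_n$, while (2.4) gives $f_n-f_{n+1}\ge G_n^2/4$. If $f_n=0$, the sequence is constant from then on. Otherwise,
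$$\|x^{[n+1]}-x^{[n]}\|\le\frac{8(f_n-f_{n+1})}{c_Jf_n^a}\le\frac{8(f_n^{1-a}-f_{n+1}^{1-a})}{c_J(1-a)} .$$
The right side is summable, so $x^{[n]}$ converges. By (2.3), the column standardized iterates have the same limit. Since $\Delta$ never decreases, it is positive at the limit.

**THEOREM 4.** *Let $I=J\ge3$. If $X^{(1)}$ is defined and $\Delta(X^{(1)})>0$, then all iterates are defined and converge to a doubly standardized array of rank $J-1$. Moreover,*
$$\sum_{m\ge1}\|X^{(m+1)}-X^{(m)}\|^2\le\log\frac{J^2}{J-1}-\frac2{J-1}\log\Delta(X^{(1)}).$$

The domain of $\mathcal R$ is open, connected and of full measure. On it, $\Delta(\mathcal RX)^2$ is analytic, and it is positive at the identity matrix. So the excluded set is null. Theorem 4 thus contains the square case of the theorem of [2], with a condition that can be checked after one step.

## 5. Illustrations of Convergence

The exceptional set of Theorem 3 is small enough to survive an exponentially large change of measure. Let $X$ have any law $\mathbb Q$ with density $h$ relative to the Gaussian law. Its rows need not be independent. Under the hypotheses of Theorem 3, the conclusion fails with probability at most
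$$\mathbb Q(h>N^{I/100})+N^{-I/100}. \tag{5.1}$$

*Correlated subjects.* Fix $J$. Suppose the rows are independent, with a common law whose relative entropy with respect to the standard Gaussian is $B<\infty$. Every nondegenerate normal law qualifies, whatever its mean and covariance. So does every bounded density with finite second moment. Take $N=\max(N_0,e^{100(B+1)})$. By the law of large numbers, (5.1) tends to 0 as $I\to\infty$. Thus, with probability tending to 1, the number of steps needed for a given accuracy is bounded independently of the number of genes.

*Signal plus noise.* Let $X=A+\nu G$, where $A$ is any array with $\|A\|\le1$, $G$ is Gaussian, and $0<\nu\le1$. Then
$$\log h(X)\le IJ\big(\log(1/\nu)+\tfrac12+\|G\|\big),\qquad\mathbb P(\|G\|>2)\le e^{-IJ/2}.$$
Take $N=\max(N_0,(e^3/\nu)^{100J})$ and $I\ge N^3J\log^2J$. The bound $Ne^{-m/N}$ then fails with probability at most $2e^{-I}$, uniformly in $A$. This includes the nonconvergent arrays of Section 3.

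*One infinite array.* Fill an infinite quadrant with independent $N(0,1)$ entries, and fix $\eta>0$. The exceptional probabilities of Theorem 1 are summable over all shapes. By the Borel–Cantelli lemma, almost surely its bound holds for all but finitely many of the leading rectangles with both sides at least 3.

## 6. Topics for future study

We have not proved that, for every fixed shape, the arrays without an exponential rate form a null set. Theorems 1 and 3 show only that their Gaussian probability is exponentially small in $I$, and superexponentially small when $J$ is fixed. The obstacle in Section 4.3 is that the net grows with $N$, which limits $N$ in terms of $I$.

The exponents in Theorems 2 and 3 have not been optimized. It would also be useful to have a version of Lemma 2 for the incomplete arrays proposed in [2]. There the column means, restricted to the observed part of a row, need not lie inside the unit ball, so an iteration need not act on that row by a diffeomorphism.

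## References

1. R. A. Olshen and B. Rajaratnam. Successive normalization of rectangular arrays. *Ann. Statist.* 38 (2010), 1638–1664.
2. R. A. Olshen and B. Rajaratnam. Successive standardization of rectangular arrays. arXiv:1202.4198 (2012).
3. R. A. Olshen and B. Rajaratnam. Correction: Successive normalization of rectangular arrays. *Ann. Statist.* 41 (2013), 2700–2702.
4. J. M. F. ten Berge and H. A. L. Kiers. Convergence properties of an iterative procedure of ipsatizing and standardizing a data matrix, with applications to Parafac/Candecomp preprocessing. *Psychometrika* 54 (1989), 231–235.
5. A. S. Lewis and J. Malick. Alternating projections on manifolds. *Math. Oper. Res.* 33 (2008), 216–234.
6. T. C. Kwok, L. C. Lau and A. Ramachandran. Spectral analysis of matrix scaling and operator scaling. arXiv:1904.03213 (2019).
7. C. Franks and A. Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. arXiv:2002.00071 (2020).
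8. L. C. Lau and A. Ramachandran. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751 (2025).
9. N. Linial, A. Samorodnitsky and A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica* 20 (2000), 545–568.
10. L. Gurvits. Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69 (2004), 448–484.
11. A. Joudaki, H. Daneshmand and F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. *NeurIPS* (2023).
12. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
13. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8 (2001), 233–248.
14. P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005), 531–547.
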